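\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newenvironment{proof}{\noindent{\bf Proof.} }{\hfill$\blacksquare$\bigskip}

\newcommand{\val}{\mathrm{val}}
\newcommand{\ex}{\mathrm{ex}}

\begin{document}

\title{NP-hardness of segmenting a Hadamard code}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feige's proof that {\em hypercube 2-segmentation} is NP-hard uses Hadamard codes as padding, because their segmentation value is small. We show that the problem is already NP-hard when the whole input is a single Hadamard code. Along the way we prove that it is NP-complete to decide whether a given Hadamard matrix can be made regular by negating rows and columns. Under randomized reductions, the $\ell_1$ segmentation value and the maximum excess of a Hadamard matrix are also NP-hard to approximate within some constant factor.
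\end{abstract}

\section{Introduction}

A {\em sign vector} is a vector with entries $\pm1$. A {\em Hadamard code} of dimension $M$ consists of $M$ pairwise orthogonal sign vectors of length $M$. We identify it with the Hadamard matrix $H$ that has these vectors as rows, and we do not require $M$ to be a power of~2. We study two problems whose input is such a matrix, given explicitly.

\medskip
{\bf Hypercube 2-segmentation (H2S) of a Hadamard code.} Find $\val(H)$, the maximum of
$$\Big\|\sum_{h\in X_1}h\Big\|_1+\Big\|\sum_{h\in X_2}h\Big\|_1$$
over all partitions $(X_1,X_2)$ of the rows of $H$.

\medskip
{\bf Maximum excess.} Find $\ex(H)$, the maximum of $y^\top Hx$ over all sign vectors $x,y$.

\medskip
Orthogonality and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:bounds}
\val(H)\le\sqrt2\,M^{3/2},\qquad \ex(H)\le M^{3/2}.
\end{equation}
The second bound is attained exactly when $Hx=\sqrt M\,y$ for some sign vectors $x,y$. Equivalently, negating some rows and columns makes $H$ {\em regular}, with all row and column sums equal to $\sqrt M$.

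The first bound is what makes Feige's reduction from max cut to H2S work~\cite{F14}. Positions that should carry no information are filled with a Hadamard code, and (\ref{eq:bounds}) limits what a solution can gain from them. It is natural to ask how much can really be gained from a given code, and in particular for which codes the bound is tight. We show that this question about the padding is as hard as H2S itself.

\begin{thm}\label{thm:exact}
For each of the two bounds in (\ref{eq:bounds}), it is NP-complete to decide whether a given Hadamard matrix attains it.
\end{thm}

The reduction behind Theorem~\ref{thm:exact} is deterministic. With randomness we also obtain a gap.

\begin{thm}\label{thm:gap}
There is a constant $\epsilon>0$ such that, for each of the two bounds in (\ref{eq:bounds}), some randomized polynomial time algorithm maps 3CNF formulas to Hadamard matrices as follows. If the formula is satisfiable, the bound is always attained. If it is not, then with probability at least $1/2$ the value is at most $1-\epsilon$ times the bound. Hence neither $\val$ nor $\ex$ has a PTAS on Hadamard matrices, unless $\mathrm{NP}\subseteq\mathrm{coRP}$.
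\end{thm}

Our $\epsilon$ is extremely small, and we do not try to optimize it.

\subsection{Related work}

Kleinberg, Papadimitriou and Raghavan~\cite{KPR98} introduced H2S, and Feige~\cite{F14} proved it NP-hard. Alon and Sudakov~\cite{AS99} gave a PTAS for the formulation that counts agreements with two centers. For a Hadamard code the optimal number of agreements is $(M^2+\val(H))/2$. Thus Theorem~\ref{thm:exact} applies to that formulation too, whereas Theorem~\ref{thm:gap} concerns only the $\ell_1$ formulation.

Roth and Viswanathan~\cite{RV08} proved that maximizing $y^\top Hx$ is NP-hard for general $\pm1$ matrices. Hadamard blocks also serve as padding in the reductions of Gillis and Vavasis~\cite{GV15}. These reductions, like that of~\cite{F14}, do not output Hadamard matrices. Padding succeeds when the contribution of the encoded instance dominates that of the Hadamard blocks. In our setting every instance satisfies (\ref{eq:bounds}), so a different approach is needed.

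The study of the excess of Hadamard matrices goes back at least to Best~\cite{B77}. Hirasaka, Momihara and Suda~\cite{HMS18} ask which Hadamard matrices can be made regular, and give a sufficient condition for matrices built from quadratic residues. A sign vector $x$ for which $Hx/\sqrt M$ is a sign vector is called a {\em bent sequence} in~\cite{SCGR21}, and Shi et al.~\cite{S22} compare search methods for self-dual ones. Kotov and Ciccarelli~\cite{KC26} note that no fast method is known for the maximum excess. We are not aware of an earlier hardness result for any of these problems on Hadamard matrices.

The {\em no} instances of Theorem~\ref{thm:gap} must have discrepancy $\min_x\|Hx\|_\infty$ at least $(1+\Omega(1))\sqrt M$. Reis and Song~\cite{RS26} obtained $\pm1$ matrices with this property by replacing some columns of a Hadamard matrix with random ones. That operation gives up orthogonality, so we cannot use it.

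Several of our ingredients are standard. We compose Hadamard matrices by the generalized tensor product (see Di\c{t}\u{a}~\cite{D04}), starting from a block construction of Kharaghani~\cite{K85}. We enforce consistency with an expander, following Papadimitriou and Yannakakis~\cite{PY91}. Spreading a vector by a randomized Hadamard transform is familiar from dimension reduction~\cite{AC09}.

\section{Proof of NP-hardness}

We first fix notation. Unmarked norms are Euclidean. A matrix of order $n$ is {\em flat} if it is orthogonal and all its entries are $\pm1/\sqrt n$. Let $F_4$ be the matrix of order~4 with $-1/2$ on the diagonal and $1/2$ elsewhere. For $m$ a power of~4, let $F_m$ be its tensor power of order $m$. Then $F_m$ is flat, fixes constant vectors, and has dyadic entries (their denominators are powers of~2).

We use two probabilistic inequalities.

\medskip
{\bf Anticoncentration} (Kolmogorov--Rogozin~\cite{R61}). Fix a positive length, and let $Q(X)$ be the supremum of $\Pr[X\in I]$ over closed intervals $I$ of that length. For independent real random variables $X_j$,
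$$Q\Big(\sum_j X_j\Big)\le C_0\Big(\sum_j(1-Q(X_j))\Big)^{-1/2},$$
where $C_0$ is an absolute constant.

\medskip
{\bf Concentration} (Azuma's inequality applied to permutations, as in~\cite{M79}). Let $f$ be a function of independent uniform permutations of sets of total size $n$. If a transposition in one permutation changes $f$ by at most $b$, then $\Pr[f\le \mathbb{E}f-t]\le \exp(-t^2/(2b^2n))$.

\medskip
Our goal is a flat matrix that maps some sign vector to a sign vector if and only if a given formula is satisfiable. We build it as a linear circuit whose last layer tests the formula (Section~\ref{sec:tests}). Each variable is carried by many wires, and the main difficulty is that these wires may carry different values. We do not force them to agree. Instead we pass them through a {\em scrambler}, which leaves only a short list of relevant output patterns (Section~\ref{sec:scramblers}). With so few patterns, we can wire the tests so that each one sees every combination of frequent values (Section~\ref{sec:matrix}).

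\subsection{Tests}\label{sec:tests}

We reduce from the following problem, which is NP-hard for some constant $0<\alpha\le1/2$~\cite{F98}. The input is a formula $\psi$ with $k$ clauses, in which each clause has three distinct variables and each variable occurs five times. A {\em yes} instance is satisfiable. In a {\em no} instance every assignment satisfies at most $(1-\alpha)k$ clauses. By taking disjoint copies we may assume that $k$ is large.

Let $V$ be a set of variables, and call the elements of $[64]$ {\em colors}. An {\em assignment} gives a real value $a(v,c)$ to every variable $v$ in every color $c$. It is {\em honest} if $a(v,c)=\sigma(v)\in\{1,-1\}$ does not depend on $c$. It is {\em moderate} if $\sum_v a(v,c)^2\le2|V|$ for every $c$.

A {\em test} $(v_1,\ldots,v_{64};G)$ consists of 64 variables, not necessarily distinct, and a flat matrix $G$ of order 64. It {\em reads} the pairs $(v_c,c)$, and it is satisfied if $G$ maps $(a(v_1,1),\ldots,a(v_{64},64))$ to a sign vector.

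\begin{proposition}\label{pro:tests}
There is a constant $0<\kappa\le1/100$ such that the following holds for every sufficiently large constant $D$. Given $\psi$ and integers $R\ge1$ and $10k\le L\le20k$, one can construct, in time polynomial in $kR$, a list of tests on $V=[L]\times[R]$ in which every pair $(v,c)$ is read exactly $D$ times, and:
\begin{enumerate}
\item For a yes instance, all tests are satisfied by an honest assignment in which $\sigma(\ell,r)$ depends only on $\ell$.
\item For a no instance, every moderate assignment violates more than $\kappa|V|$ tests.
\end{enumerate}
\end{proposition}

\begin{proof}
Give every clause $C$ nine new variables, one of which is called $t_C$. There are now fewer than $10k$ variables. Add unused variables to reach $L$, and take $R$ disjoint copies. This gives the set $V$ and $K=kR$ clauses, with $|V|\le20K$. On these clauses put an explicit expander of constant degree $d$, in which every set of $j\le K/2$ vertices has at least $j$ outgoing edges (see~\cite{HLW06}; parallel edges are allowed).

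We first describe {\em constraints}, which have no colors. Each asks that a flat matrix map a tuple of variables to a sign vector.

\begin{enumerate}
\item[(i)] Each clause $C$ has a constraint with 16 positions, indexed by $\mathbb{F}_2^4$. Put $t_C$ in positions $0,e_1,\ldots,e_4$. Put the three original variables of $C$ in positions $e_1+e_2$, $e_1+e_3$, $e_1+e_4$. Put the eight other new variables in the remaining positions. The matrix has entries $(-1)^{\langle i,j\rangle}/4$, except that the columns of negative literals are negated.
\item[(ii)] For each of the eleven variables $v\ne t_C$ in (i), apply $F_4$ to $(v,v,t_C,t_C)$. The result is $(t_C,t_C,v,v)$, so this says that both variables are $\pm1$.
\item[(iii)] For each edge $CC'$ of the expander, apply $F_4$ to $(t_C,t_C,t_C,t_{C'})$. On $\pm1$ values this says that $t_C=t_{C'}$.
\end{enumerate}

To interpret (i), suppose that all values are $\pm1$ and $t_C=1$, and let $-1$ mean {\em true}. Write the input, after the negations, as $(-1)^f$ with $f:\mathbb{F}_2^4\to\mathbb{F}_2$. The constraint says that $f$ is bent. By Rothaus~\cite{R76}, a function of four variables is bent exactly when it has degree two and its quadratic coefficients satisfy $f_{12}f_{34}+f_{13}f_{24}+f_{14}f_{23}=1$. Since $f(0)=f(e_i)=0$, such a function has $f_{ij}=f(e_i+e_j)$. So $f_{12},f_{13},f_{14}$ are the truth values of the literals, and the eight free positions can be filled in successfully if and only if $C$ is satisfied.

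Bring every constraint to order 64 by tensoring its matrix with $F_4$ or $F_{16}$ and repeating each argument 4 or 16 times. This does not change its meaning. Then replace it by $64!$ tests, one for each way of giving distinct colors to its positions, with the columns reordered accordingly. The number of tests that read $(v,c)$ is bounded by a constant and does not depend on $c$. Raise it to $D$ by adding copies of the test $(v,\ldots,v;F_{64})$.

{\bf Yes} instances. Set every $t_C$ to 1, and use the same satisfying assignment and the same auxiliary values in all $R$ copies.

{\bf No} instances. Consider first a constraint all of whose $64!$ tests are satisfied. Fix colors $c\ne c'$ and let $\Delta(v)=a(v,c)-a(v,c')$. Take two positions, holding variables $v,v'$ and having columns $g,g'$. Compare a test that colors them $c,c'$ with the test in which these two colors are exchanged. The outputs differ by $\Delta(v)g-\Delta(v')g'$, so the entries of this vector lie in $\{0,\pm2\}$. The columns are orthogonal with entries $\pm1/8$, so they agree in some row and disagree in another. Hence
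$$|\Delta(v)+\Delta(v')|,\ |\Delta(v)-\Delta(v')|\in\{0,16\}.$$
Every variable of the constraint fills at least two positions. Taking $v=v'$ gives $|\Delta(v)|\in\{0,8\}$. The display also shows that 0 and 8 cannot both occur. Thus $|\Delta|$ is the same on all variables of the constraint.

Choose $\kappa$ with $40\kappa d<\alpha$, and suppose that a moderate assignment violates at most $\kappa|V|\le20\kappa K$ tests. For each violated test from (iii), delete its edge from the expander. For each violated test from (i) or (ii), delete all edges at its clause. At most $20\kappa dK$ edges are deleted. By expansion, the components of size at most $K/2$ have total size at most $40\kappa dK$. So one component $\Gamma$ has more than $(1-\alpha)K$ clauses. All tests belonging to its clauses and its surviving edges are satisfied.

By connectivity, for each pair of colors $|\Delta|$ is the same on all variables of the clauses in $\Gamma$. If it is 8 for some pair, then at least $9K/2$ variables have $a(v,c)^2+a(v,c')^2\ge32$. Their total is at least $144K>4|V|$, which is impossible for a moderate assignment. So on $\Gamma$ the values do not depend on the color. By (ii) they are $\pm1$, and by (iii) all $t_C$ are equal. After a global negation if necessary, (i) shows that every clause of $\Gamma$ is satisfied. Then some copy of $\psi$ has more than $(1-\alpha)k$ satisfied clauses, a contradiction.
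\end{proof}

\subsection{Scramblers}\label{sec:scramblers}

Let $m$ be a power of 4, let $q=m^T$, and let $N=qN_0$. For $0\le s\le T$, cut $[N]$ into consecutive {\em $s$-blocks} of size $N_s=m^sN_0$. A {\em scrambler} $S$ is a linear circuit on $N$ wires with $T$ layers. Layer $s+1$ does the following.
\begin{enumerate}
\item It permutes the wires within each $s$-block.
\item In each $(s+1)$-block and for each $j\in[N_s]$, a gate applies $F_m$ to the $j$th wires of the $m$ constituent $s$-blocks.
\end{enumerate}
In a {\em random} scrambler all the permutations are uniform and independent.

Every scrambler is orthogonal, has dyadic entries, and fixes constant vectors. By induction on the layers, each output depends on exactly one input from each of the $q$ 0-blocks, with coefficient $\pm1/\sqrt q$.

Let $\Sigma$ be the set of the 65 multiples of $1/4$ in $[-8,8]$. If a flat matrix of order 64 outputs a sign vector, then all its inputs lie in $\Sigma$.

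\begin{proposition}\label{pro:list}
For all $B\ge1$ and $\gamma,\eta\in(0,1)$ there are $m$, $T$ and $\delta\in(0,1)$ such that the following holds for all large $N_0$. One can attach to every scrambler $S$ a list $\Lambda(S)\subseteq\Sigma^N$ of size at most $e^{\eta N}$, so that for every fixed $z\in\mathbb{R}^N$, a random scrambler fails on $z$ with probability at most $e^{-BN}$.

Here $S$ {\em fails} on $z$ if some $u\in\Sigma^N$ with $\|Sz-u\|\le\delta\sqrt N$ differs from every member of $\Lambda(S)$ in more than $\gamma N$ coordinates.
\end{proposition}

\begin{proof}
Let $\rho=\sqrt\gamma/24$. Choose $\phi\in(0,1)$, then $\omega\in(0,1)$, and then $m$, so that
$$(e/\phi)^{\phi}(1+16/\rho)^{2\phi}\le e^{\eta/2},\qquad 130(e\omega)^{\phi/16}\le e^{-B-1},\qquad C_0\sqrt{2/(\phi m)}\le\omega/4 .$$
Put $\rho'=\rho/\sqrt m$, $\delta=\rho'\sqrt\phi/8$ and $\zeta=\phi^2\omega^2/(2048m^2)$. Choose $T$ with $\zeta(T-1)\ge B+1$.

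Let $z_s$ be the vector obtained from $z$ after $s$ layers. For an $s$-block $I$, let $Q_I$ be the largest fraction of the entries of $z_s$ in $I$ that lie in one closed interval of length $2\rho$. Call $z_s$ {\em concentrated} if the average of $Q_I$ over the $s$-blocks is at least $1-\phi$. For a wire $i$, let $\nu_i(z_s)$ be the fraction of wires $j$ in its $s$-block with $|z_s(j)-z_s(i)|\le\rho'$. Call $i$ {\em rare} if $\nu_i(z_s)<\omega$, and call $z_s$ {\em spread} if at least $\phi N/8$ wires are rare.

\medskip
{\bf Step 1: concentrated vectors give a short list.} For $0\le s<T$ and a set $J$ of $\lfloor\phi N\rfloor$ wires, take the span of the indicator vectors of the $s$-blocks and the unit vectors indexed by $J$. Let $E_{s,J}$ be its image under layers $s+1,\ldots,T$. Its dimension is at most $N/N_0+\phi N\le2\phi N$. If $z_s$ is concentrated, then $Sz$ is within distance $\rho\sqrt N$ of some $E_{s,J}$.

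Let $Y$ be the set of $u\in\Sigma^N$ within distance $2\rho\sqrt N$ of some $E_{s,J}$. It depends on $S$ but not on $z$. The projection of $u$ on $E_{s,J}$ has norm at most $8\sqrt N$. So the usual volume bound on nets covers $Y$ by at most
$$T(e/\phi)^{\phi N}(1+16/\rho)^{2\phi N}\le e^{\eta N}$$
balls of radius $3\rho\sqrt N$. Form $\Lambda(S)$ by choosing one point of $Y$ in each ball that meets $Y$. Distinct symbols differ by at least $1/4$, so two points of $Y$ in one ball differ in at most $16(6\rho)^2N=\gamma N$ coordinates. Since $\delta\le\rho$, if some $z_s$ with $s<T$ is concentrated, then $S$ does not fail on $z$.

\medskip
{\bf Step 2: other vectors become spread.} Fix the first $s$ layers, and suppose that $z_s$ is not concentrated. We claim that $z_{s+1}$ is spread with probability at least $1-e^{-\zeta N}$.

In at least a $\phi/2$ fraction of the $(s+1)$-blocks, the constituent $s$-blocks satisfy $\sum_I(1-Q_I)\ge\phi m/2$. For a wire $i$ in such a block, $z_{s+1}(i)=m^{-1/2}\sum_I\pm Z_I$, where the signs are fixed and the $Z_I$ are independent uniform entries of the $s$-blocks. By anticoncentration, it falls in any given interval of length $2\rho'$ with probability at most $\omega/4$. Conditioning on which wires enter another gate changes the joint law of the $Z_I$ by at most $m/N_s$ in total variation. The outputs of the gate of $i$ make up a $1/N_s$ fraction of its block. Therefore
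$$\mathbb{E}\,\nu_i(z_{s+1})\le\omega/4+(m+1)/N_0\le\omega/2 .$$

Let $\Phi=\sum_i\max\{0,1-\nu_i(z_{s+1})/\omega\}$. Then $\Phi$ is at most the number of rare wires, and $\mathbb{E}\Phi\ge\phi N/4$. A transposition changes at most $2m$ entries of $z_{s+1}$, all in one block. Their terms in $\Phi$ change by at most 1 each, and every other term of that block changes by at most $2m/(\omega N_{s+1})$. So $\Phi$ changes by at most $4m/\omega$. The concentration inequality gives $\Pr[\Phi<\phi N/8]\le e^{-\zeta N}$, proving the claim.

\medskip
{\bf Step 3: spread vectors miss $\Sigma^N$.} Let $s<T$. Fix all layers other than layer $s+1$, and suppose that $z_s$ is spread. We claim that $Sz$ is within distance $\delta\sqrt N$ of $\Sigma^N$ with probability at most $e^{-(B+1)N}$.

Write $Sz=O\Pi z_s$, where $\Pi$ is the random permutation of layer $s+1$ and $O$ is a fixed orthogonal matrix. Fix $u\in\Sigma^N$ and let $u'=O^\top u$. Say that a wire $i$ {\em suits} a position $j$ in its $s$-block if $i$ is rare and $|z_s(i)-u'(j)|\le\rho'/2$. The values of the wires that suit $j$ are within $\rho'$ of each other, so there are at most $\omega N_s$ of them.

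If $\|\Pi z_s-u'\|\le\delta\sqrt N$, then the error exceeds $\rho'/2$ in at most $\phi N/16$ positions. Hence at least $\phi N/16$ positions receive a wire that suits them. Any $h$ given positions in one block all do so with probability at most
$$\frac{(\omega N_s)^h}{N_s(N_s-1)\cdots(N_s-h+1)}\le(e\omega)^h,$$
and different blocks are independent. A union bound over $u$ and over sets of positions gives probability at most $65^N2^N(e\omega)^{\phi N/16}\le e^{-(B+1)N}$.

\medskip
{\bf Summary.} If $S$ fails on $z$, then $Sz$ is within $\delta\sqrt N$ of $\Sigma^N$, and by Step~1 none of $z_0,\ldots,z_{T-1}$ is concentrated. By Step~3, the probability of failing while one of $z_1,\ldots,z_{T-1}$ is spread is at most $Te^{-(B+1)N}$. By Step~2, applied to successive layers, the probability of failing while none of them is spread is at most $e^{-\zeta(T-1)N}$. The sum is at most $e^{-BN}$ for large $N_0$.
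\end{proof}

\subsection{The Hadamard matrix}\label{sec:matrix}

Take $\kappa$ and an odd $D$ from Proposition~\ref{pro:tests}, and put
$$\theta=1/1000,\quad \mu=\theta^{64}/D,\quad \gamma=\mu/200,\quad \eta=2^{-18}\mu^2,\quad B=512D/\kappa .$$
Take $m,T,\delta$ from Proposition~\ref{pro:list}, and let $N_0$ be a sufficiently large odd multiple of $D$. All these numbers, and hence also $q$ and $N$, are absolute constants.

By the prime number theorem for arithmetic progressions, for large $k$ there is an $L\equiv4N_0\pmod{8N_0}$ between $10k$ and $20k$ for which $L-1$ is prime. We find it by exhaustive search. Note that $N_0$ divides $L$ and that $L/4$ is odd. Apply Proposition~\ref{pro:tests} with this $L$ and with $R=L/N_0$.

Paley's construction~\cite{P33} gives a Hadamard code $w_0,\ldots,w_{L-1}$ of dimension $L$. After negating coordinates we may assume that $w_0$ is all ones. The matrices $P_j=w_jw_j^\top/L$ are mutually orthogonal projections that sum to the identity. Let $A$ be the matrix of order $L^2$ whose $(\ell,\ell')$ block is $P_{\ell'-\ell\bmod L}$, as in~\cite{K85}. Then $A$ is flat, and it fixes every vector that is constant on each of its $L$ blocks of coordinates.

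Let $M=64qL^2=64|V|N$. We define a matrix $U=U_3U_2U_1$ of order $M$ in three stages.

\begin{enumerate}
\item $U_1$ is the direct sum of $64q$ copies of $A$, indexed by $(c,i)\in[64]\times[q]$. In every copy, cut the $\ell$th block of outputs into $R$ groups of $N_0$ wires, labelled $(\ell,1),\ldots,(\ell,R)$. Each copy thus has one group for each $v\in V$.
\item Call a pair $g=(v,c)$ a {\em unit}. $U_2$ is a direct sum of scramblers $S_g$, one for each unit. The $i$th 0-block of $S_{(v,c)}$ is fed by group $v$ of copy $(c,i)$.
\item $U_3$ applies a permutation $\pi_g$ to the outputs of each $S_g$, and cuts them into $D$ {\em ports} of $N/D$ wires. One port goes to each test that reads $g$. A test with matrix $G$ has $N/D$ gates, and the $j$th of them applies $G$ to the $j$th wires of its 64 ports.
\end{enumerate}

For every choice of the $S_g$ and $\pi_g$, the matrix $U$ is orthogonal. Each of its outputs is a combination of exactly one output of each copy of $A$, with coefficients $\pm1/(8\sqrt q)$. So $U$ is flat, and $H=\sqrt M\,U$ is a Hadamard matrix of order $O(k^2)$.

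Call a test with units $g_1,\ldots,g_{64}$ {\em well wired} if the following holds for all $\lambda_c\in\Lambda(S_{g_c})$ and all symbols $a_c$ that occur at least $\theta N$ times in $\lambda_c$ (for $c\in[64]$). When the scramblers output $\lambda_1,\ldots,\lambda_{64}$, more than $64\gamma N$ gates of the test receive the input $(a_1,\ldots,a_{64})$.

Fix the scramblers, and let the 64 permutations $\pi_{g_c}$ be uniform and independent. For given $\lambda_c$ and $a_c$, the expected number of such gates is at least $\mu N$, and a transposition changes their number by at most 2. Also $64\gamma<\mu/2$. By concentration and a union bound, the test is badly wired with probability at most
\begin{equation}\label{eq:wired}
p_N=65^{64}e^{64\eta N}e^{-\mu^2N/2048}=65^{64}e^{-\mu^2N/4096}.
\end{equation}
We take $N_0$ large enough that $p_N<\min\{D^{-64},\kappa/(40D)\}$.

For an input $x$ of $U$, let $z_g$ be the part of $U_1x$ that enters $S_g$. Put $\xi=\kappa\delta^2/(256D)$.

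\begin{proposition}\label{pro:decode}
For a yes instance, $Ux=y$ for some sign vectors $x,y$. For a no instance, suppose that at most $\kappa|V|/4$ tests are badly wired. Let $x$ be a sign vector such that $S_g$ fails on $z_g$ for at most $\kappa|V|/(4D)$ units $g$. Then $\|Ux-y\|^2>\xi M$ for every sign vector $y$.
\end{proposition}

\begin{proof}
{\bf Yes} instances. Take the honest assignment $\sigma$ of Proposition~\ref{pro:tests}. In every copy of $A$, let $x$ equal the common value of $\sigma(\ell,\cdot)$ on block $\ell$. Then unit $(v,c)$ receives and outputs the constant vector $\sigma(v)$. Every gate of $U_3$ evaluates a satisfied test, so $Ux$ is a sign vector.

{\bf No} instances. Suppose that $\|Ux-y\|^2\le\xi M$. Let $u=U_3^\top y$, and let $u_g\in\Sigma^N$ be its part on the outputs of $S_g$. Then
\begin{equation}\label{eq:close}
\sum_g\|S_gz_g-u_g\|^2\le\xi M=64\xi|V|N .
\end{equation}
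Among the symbols that occur at least $2\theta N$ times in $u_g$, let $a(g)$ be one of least absolute value. The symbols that occur less often fill at most $130\theta N<N/4$ coordinates. So $a(g)$ exists, and $\|u_g\|^2\ge\frac34Na(g)^2$.

The units of color $c$ are fed by $q$ entire copies of $A$, so $\sum_v\|z_{(v,c)}\|^2=|V|N$. By (\ref{eq:close}) and the triangle inequality,
$$\sum_v\|u_{(v,c)}\|^2\le(1+8\sqrt\xi)^2|V|N\le\tfrac32|V|N .$$
Hence the assignment $a$ is moderate.

By (\ref{eq:close}), at most $\kappa|V|/(4D)$ units have $\|S_gz_g-u_g\|>\delta\sqrt N$. Discard the tests that read such a unit, the tests that read a failing unit, and the badly wired tests. At most $3\kappa|V|/4$ tests are discarded.

Consider a remaining test, with units $g_1,\ldots,g_{64}$. Each $u_{g_c}$ differs in at most $\gamma N$ coordinates from some $\lambda_c\in\Lambda(S_{g_c})$. So $a(g_c)$ occurs at least $(2\theta-\gamma)N\ge\theta N$ times in $\lambda_c$. With the outputs $\lambda_c$, more than $64\gamma N$ gates receive $(a(g_1),\ldots,a(g_{64}))$. Changing the outputs to $u_{g_c}$ affects at most $64\gamma N$ gates, so some gate still receives this input. Its output is then a part of $y$, and so $a$ satisfies the test. This contradicts Proposition~\ref{pro:tests}.
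\end{proof}

\subsection{Completing the reductions}

We can now prove Theorems~\ref{thm:exact} and~\ref{thm:gap}, first for $\ex$ and then for $\val$.

\medskip
\begin{proof}
Both decision problems are clearly in NP. By Proposition~\ref{pro:decode}, a yes instance gives $\ex(H)=M^{3/2}$ for any choice of the $S_g$ and $\pi_g$. It remains to choose them so as to handle no instances.

\medskip
{\bf The deterministic reduction.} Let $X$ be the set of $z\in(\frac14\mathbb{Z})^N$ with $\|z\|\le8\sqrt N$. For such $z$ the integer vector $4z$ has $\ell_1$ norm at most $32N$, so $|X|\le2^N\binom{33N}{N}\le e^{6N}$. Since $B>6$, Proposition~\ref{pro:list} gives a scrambler $S$ that fails on no member of $X$. Use it in every unit.

Use a single permutation $\pi_c$ for all units of color $c$. Whether a test is well wired then depends only on which of the $D$ ports it uses in each color. Since $D^{64}p_N<1$, some choice of $\pi_1,\ldots,\pi_{64}$ makes every possible test well wired. The objects $S,\pi_1,\ldots,\pi_{64}$ have constant size and do not depend on $\psi$, so they can be built into the reduction.

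Suppose that $Ux=y$ for sign vectors $x,y$. Computed from $x$, every entry of $z_g$ is an integer multiple of $1/L$. Computed from $y$, we have $z_g=S^\top u_g$ with $u_g\in\Sigma^N$, so the entries are dyadic and $\|z_g\|\le8\sqrt N$. As $L/4$ is odd, a dyadic multiple of $1/L$ is a multiple of $1/4$. Thus every $z_g$ lies in $X$, and no unit fails. By Proposition~\ref{pro:decode}, this cannot happen for a no instance. So no instances have $\ex(H)<M^{3/2}$.

\medskip
{\bf The randomized reduction.} Choose all $S_g$ and $\pi_g$ independently at random. There are $D|V|$ tests. By (\ref{eq:wired}) and Markov's inequality, more than $\kappa|V|/4$ of them are badly wired with probability at most $1/10$.

For a fixed $x$ the vectors $z_g$ are fixed, so the $64|V|$ units fail independently. The probability that more than $\kappa|V|/(4D)$ of them fail is at most
$$2^{64|V|}\exp\big(-BN\kappa|V|/(4D)\big)\le2^Me^{-2M}.$$
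Summed over the $2^M$ sign vectors $x$, this is less than $1/10$. So for a no instance, with probability at least $4/5$ Proposition~\ref{pro:decode} gives $\|Ux-y\|^2>\xi M$ for all sign vectors $x,y$. In that case $\ex(H)\le(1-\xi/2)M^{3/2}$. (The margin over $1/2$ covers the error in sampling permutations from fair coins.)

\medskip
{\bf From excess to segmentation.} The matrix $H_0=\sqrt M\,(F_{64q}\otimes A)$ is a Hadamard matrix of order $M$ whose column sums all equal $\sqrt M$. Output
$$H'=\begin{pmatrix}H_0&H\\ H_0&-H\end{pmatrix}.$$
This is a Hadamard matrix of order $2M$, for which the bound (\ref{eq:bounds}) on $\val$ is $4M^{3/2}$.

Encode a partition of its rows by sign vectors $y_1,y_2$ of length $M$, and put $y_\pm=(y_1\pm y_2)/2$. Then $\|y_+\|^2=\tau M$ and $\|y_-\|^2=(1-\tau)M$ for some $\tau\in[0,1]$. Apply the identity $|a|+|b|=\max\{|a+b|,|a-b|\}$ in each column. The value of the partition is
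$$2\sum_{j}\max\big\{\sqrt M,\,|(H_0^\top y_+)_j|\big\}+2\|H^\top y_-\|_1 .$$

If $\ex(H)=M^{3/2}$, take $y_+=0$ and let $y_-$ be an optimal sign vector for $\ex(H)$. This gives the value $4M^{3/2}$.

Suppose instead that $\ex(H)\le(1-\beta)M^{3/2}$ with $0<\beta<1$. Using $\max\{a,b\}\le\sqrt{a^2+b^2}$ and Cauchy--Schwarz, the sum over $j$ is at most $\sqrt{1+\tau}\,M^{3/2}$. The norm $\|H^\top y_-\|_1$ is at most $\sqrt{1-\tau}\,M^{3/2}$, and by convexity it is also at most $\ex(H)$. So the value is at most
$$2M^{3/2}\Big(\sqrt{1+\tau}+\min\{\sqrt{1-\tau},\,1-\beta\}\Big).$$
The expression in parentheses is at most $2-\beta/2$ if $\tau\le\beta$, and at most $2-\tau^2/4\le2-\beta^2/4$ otherwise. Hence $\val(H')\le(1-\beta^2/8)\,4M^{3/2}$.

In the deterministic reduction every no instance has such a $\beta>0$, which completes Theorem~\ref{thm:exact}. In the randomized reduction we may take $\beta=\xi/2$, which gives Theorem~\ref{thm:gap} with $\epsilon=\xi^2/32$.
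\end{proof}

{\bf Remark:} The discrepancy $\min_x\|Hx\|_\infty$ over sign vectors $x$ equals $\sqrt M$ exactly when $\ex(H)=M^{3/2}$. The covering radius of the code formed by the rows of $H$ and their negations is $(M-\min_x\|Hx\|_\infty)/2$. So Theorem~\ref{thm:exact} shows that both quantities are NP-hard to compute for Hadamard matrices.

\medskip
{\bf Remark:} The oddness of $L/4$ is used only in the deterministic reduction. In Theorem~\ref{thm:gap} one may take $D$, $N_0$ and $L$ to be powers of~2, with Sylvester's code in place of Paley's. That theorem therefore holds also when the dimension is a power of~2, as in~\cite{F14}. We do not know whether its reduction can be made deterministic.

\begin{thebibliography}{99}

\bibitem{AC09} N. Ailon and B. Chazelle. The fast Johnson--Lindenstrauss transform and approximate nearest neighbors. {\em SIAM J. Comput.} 39, 2009.

\bibitem{AS99} N. Alon and B. Sudakov. On two segmentation problems. {\em J. Algorithms} 33, 1999.

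\bibitem{B77} M. R. Best. The excess of a Hadamard matrix. {\em Indag. Math.} 39, 1977.

\bibitem{D04} P. Di\c{t}\u{a}. Some results on the parametrization of complex Hadamard matrices. {\em J. Phys. A} 37, 2004.

\bibitem{F98} U. Feige. A threshold of $\ln n$ for approximating set cover. {\em J. ACM} 45, 1998.

\bibitem{F14} U. Feige. NP-hardness of hypercube 2-segmentation. arXiv:1411.0821.

\bibitem{GV15} N. Gillis and S. A. Vavasis. On the complexity of robust PCA and $\ell_1$-norm low-rank matrix approximation. arXiv:1509.09236.

\bibitem{HMS18} M. Hirasaka, K. Momihara and S. Suda. A new approach to the excess problem of Hadamard matrices. {\em Algebraic Combinatorics} 1, 2018. See also arXiv:1712.08984.

\bibitem{HLW06} S. Hoory, N. Linial and A. Wigderson. Expander graphs and their applications. {\em Bull. Amer. Math. Soc.} 43, 2006.

\bibitem{K85} H. Kharaghani. New class of weighing matrices. {\em Ars Combin.} 19, 1985.

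\bibitem{KPR98} J. Kleinberg, C. Papadimitriou and P. Raghavan. Segmentation problems. {\em STOC}, 1998.

\bibitem{KC26} M. Kotov and L. Ciccarelli. Error analysis of quantization combined with Hadamard transforms. arXiv:2604.08289.

\bibitem{M79} B. Maurey. Construction de suites sym\'etriques. {\em C. R. Acad. Sci. Paris} 288, 1979.

\bibitem{P33} R. E. A. C. Paley. On orthogonal matrices. {\em J. Math. and Phys.} 12, 1933.

\bibitem{PY91} C. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. {\em J. Comput. System Sci.} 43, 1991.

\bibitem{RS26} V. Reis and Z. Song. Three standard deviations suffice while one does not. arXiv:2609.34471.

\bibitem{R61} B. A. Rogozin. An estimate for concentration functions. {\em Theory Probab. Appl.} 6, 1961.

\bibitem{RV08} R. M. Roth and K. Viswanathan. On the hardness of decoding the Gale--Berlekamp code. {\em IEEE Trans. Inform. Theory} 54, 2008.

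\bibitem{R76} O. S. Rothaus. On ``bent'' functions. {\em J. Combin. Theory Ser. A} 20, 1976.

\bibitem{S22} M. Shi, Y. Li, W. Cheng, D. Crnkovi\'c, D. Krotov and P. Sol\'e. Self-dual Hadamard bent sequences. arXiv:2203.16439.

\bibitem{SCGR21} P. Sol\'e, W. Cheng, S. Guilley and O. Rioul. Bent sequences over Hadamard codes for physically unclonable functions. {\em ISIT}, 2021.

\end{thebibliography}

\end{document}
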